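# Client Corruption in Vertical Federated Learning without Trying Every Pattern: Optimal Logarithmic Regret under an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), an adversary who can corrupt $C$ of $M$ clients faces a bandit problem with $N=\binom MC$ arms. Yao et al. (2024) state a regret bound of $D_0\,\mathcal O(\log T)+(N-D_0)\,\mathcal O(1)$ for it, where $D_0$ counts the arms they call competitive. We show that their algorithm has linear regret, and that without side information no algorithm meets their per-arm guarantees. We then prove a bound in which $N$ does not appear. The side information is that the attack success rate is close to an *unknown* increasing function of an unknown linear score of known features, with slope varying by a factor of at most $\kappa$. For a set $\mathcal D$ of at most $p+1$ arms, where $p$ is the number of features, our regret is $\mathcal O(\kappa^2\log T/\Delta_k)$ for each suboptimal $k\in\mathcal D$, plus terms free of $T$ and $N$, when the best arm is unique. The expected number of suboptimal patterns ever tried is also bounded independently of $T$ and $N$. For client interactions of order $d\ge2$, a lower bound shows that the optimal worst-case coefficient of $\log T$ at gap $\Delta$ is $\min\{N,\kappa^2\binom Md\}/\Delta$, up to a factor depending only on $C$.

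## 1 Introduction

In VFL, several clients hold different features of the same samples. At inference time they send embeddings to a server, which combines them into a prediction. An adversary who controls some of the communication channels can perturb these embeddings, and the damage depends on which channels it controls.

Yao et al. (2024) formulated the choice of channels as a multi-armed bandit (MAB), called corruption pattern selection (CPS). The main obstacle is the number $N=\binom MC$ of patterns. Their algorithm, E-TS, runs Thompson sampling on the arms whose observed maximum rewards are high. Their Theorem 1 charges $\mathcal O(\log T)$ for each competitive arm and $\mathcal O(1)$ for each remaining arm.

That theorem cannot be strengthened as it stands, because it is false (Proposition 1). Changing the algorithm does not rescue its per-arm guarantees, so some side information is necessary. The claimed bound also pays for each of the $N$ patterns. Linear and generalized linear bandit methods avoid this cost, but they need the link function that turns a score into a mean reward. In VFL the link depends on the distribution of the test data, which the adversary does not know.

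In this paper we remove the dependence on $N$ without knowing the link. The main idea is that two patterns with nearly equal success rates have nearly equal scores, so the difference of their features is a direction in which the score barely changes. Our algorithm, Elimination with a Learned Metric (ELM), collects such directions. It builds from them a metric in which a few representative patterns cover all the others.

We prove three guarantees for ELM that are free of $N$: logarithmic regret, $\sqrt T$ regret, and a horizon-independent bound on the number of suboptimal patterns tried. They hold for any features and tolerate unknown model error. With one feature per arm the model is unrestricted, and we recover the classical leading term. We also prove a matching lower bound within CPS, which holds even if the link is revealed. To our knowledge, these are the first such guarantees for an unknown link on an arbitrary fixed set of arms.

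## 2 Preliminaries

**VFL inference.** Client $m\in[M]$ uploads an embedding $h_m$. The server applies a top model to $(h_1,\dots,h_M)$ and outputs a prediction.

**Multi-armed bandit.** Each pull of arm $k\in[N]$ returns an independent reward in $[0,1]$ from a fixed distribution with mean $\mu_k$. For the analysis only, we number the arms so that $\mu_1\ge\dots\ge\mu_N$, and we assume $\mu_1>\mu_N$. Let $\Delta_k=\mu_1-\mu_k$, and let $\Delta$ be the smallest positive gap. If $n_k(T)$ counts the pulls of arm $k$ in $T\ge2$ rounds, the regret is

$$R(T)=\sum_k\Delta_k\,n_k(T).$$

We write $\|z\|_V^2=z^\top Vz$. In our upper bounds, $\mathcal O(\cdot)$ hides only absolute constants.

## 3 Threat Model

**Goal and capability of the adversary.** We follow Yao et al. In each round the adversary selects a pattern $A\subseteq[M]$ of size $C$ and attacks a batch of test samples through those clients. Its reward is the attack success rate (ASR) on the batch. For $B$ independent samples this is $\mathrm{Bin}(B,\mu_A)/B$, although our upper bounds allow any rewards in $[0,1]$.

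**Knowledge of the adversary.** The adversary is given $T$, features $\phi_k\in\mathbb R^p$, and a number $\kappa\ge1$. An instance has *model error at most $\xi$* if some $\theta\in\mathbb R^p$ satisfies, for all $k,l$,

$$|\langle\theta,\phi_k-\phi_l\rangle|-\xi\ \le\ |\mu_k-\mu_l|\ \le\ \kappa|\langle\theta,\phi_k-\phi_l\rangle|+\xi. \tag{1}$$

Neither $\theta$ nor $\xi\ge0$ is known. Suppose that $|\mu_k-F(\langle\theta_0,\phi_k\rangle)|\le\xi/2$ for a link $F$ whose difference quotients lie in $[f,\kappa f]$, with $f>0$. Then (1) holds with $\theta=f\theta_0$. The link need not be differentiable, convex or concave.

**Example: a linear top model.** Let the server predict class 1 when $u_0+\sum_m\langle u_m,h_m\rangle>0$, with arbitrary bottom models. Suppose the $\ell_\infty$ perturbation budget $\rho$ is fixed and does not depend on the pattern. An optimal perturbation flips a class-0 sample of margin $Z$ exactly when $Z<\rho\sum_{m\in A}\|u_m\|_1$. Hence

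$$\mu_A=F\Big(\sum_{m\in A}\rho\|u_m\|_1\Big),\qquad F(u)=\Pr(Z<u).$$

If the density of $Z$ is positive and varies by a factor of at most $\kappa$ over the range of these sums, then (1) holds with $\phi_A=\mathbf 1_A$ and $\xi=0$.

**Example: interactions of order $d$.** For $1\le d\le C$, the *order-$d$ features* are $\phi_A=(\mathbb 1\{J\subseteq A\})_{|J|=d}$. The case $d=1$ is the previous example. The case $d=C$ gives one feature per arm, and every instance then satisfies (1) with $\kappa=1$ and $\xi=0$.

## 4 Problem Definition

The CPS problem is to minimize $\mathbb E[R(T)]$ from the observed ASRs, with the procedure that generates perturbations held fixed.

Yao et al. call arm $k$ competitive if $T^{-1}\sum_{t\le T}\mathbb E[r_k^{\max}(t)]\ge\mu_1$, where $r_k^{\max}(t)$ is the running maximum of its rewards. Their Lemmas 1 and 2 claim $\mathcal O(1)$ expected pulls of non-competitive arms and $\mathcal O(\log T)$ expected pulls of the other suboptimal arms. Their Theorem 1 sums these claims.

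**Proposition 1 (Failure of the earlier bound).** *Let the rewards be $\mathrm{Bin}(B,\mu_k)/B$ for a fixed $B$.*

*(a) For every fixed warm-up length $t_0\ge2N$, E-TS has expected regret $\Omega(T)$ on every instance with means in $(0,1)$. This remains true conditionally on each arm being pulled at least twice during the warm-up.*

*(b) No algorithm, even one that knows $T$, satisfies both per-arm claims on all instances.*

For binomial rewards with means in $(0,1)$, we also have $\mathbb E[r_k^{\max}(t)]\to1$. All $N$ arms are therefore competitive in this sense once $T$ is large. Our goal is a valid bound that has few terms on these instances too.

## 5 Methodology

### 5.1 Competitive arms and covers

**Definition 1 (Competitive arm).** Arm $k$ is *competitive* if $\phi_k$ lies outside the affine hull of $\phi_1,\dots,\phi_{k-1}$. Arm 1 is competitive. Let $\mathcal D$ be the set of competitive arms, and let $D=|\mathcal D|$.

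Thus $D-1$ is the affine dimension of the features, and $D\le p+1$. Order-$d$ features have a constant coordinate sum, so for them $D\le\binom Md$.

ELM works in phases. A phase has an active set $\mathcal E$ and a width $\varepsilon$. Let $q$ be the affine dimension of $\{\phi_k:k\in\mathcal E\}$. When $q\ge1$, choose $k_0,\dots,k_q\in\mathcal E$ such that every active arm has coordinates $x_k\in[-2,2]^q$ with

$$\phi_k-\phi_{k_0}=\sum_{i=1}^q x_{k,i}(\phi_{k_i}-\phi_{k_0}). \tag{2}$$

A basis of maximal volume has this property by Cramer's rule. The factor 2 allows computation in polynomial time (Awerbuch and Kleinberg, 2008). Set

$$G=\lceil240\kappa\sqrt q\rceil,\qquad \eta=\varepsilon/G,\qquad L=G+2+\lfloor q\log_2(1+32qG^2)\rfloor .$$

For a list $\mathcal P$ of pairs of active arms, define

$$V(\mathcal P)=G^{-2}I+\sum_{(k,l)\in\mathcal P}(x_k-x_l)(x_k-x_l)^\top,\qquad \sigma(\mathcal P)=\Big(\sum_{(k,l)\in\mathcal P}(\mu_k-\mu_l)^2\Big)^{1/2}.$$

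**Definition 2 (Cover).** Given representatives $\mathcal R\subseteq\mathcal E$ and a list $\mathcal P$, arm $k$ is *covered* if some $r(k)\in\mathcal R$ satisfies $\|x_k-x_{r(k)}\|_{V(\mathcal P)^{-1}}\le2$. We call $(\mathcal R,\mathcal P)$ a *cover* if all active arms are covered, $|\mathcal R|\le G+1$, and $|\mathcal P|\le2q$.

### 5.2 Elimination with a learned metric for solving the CPS problem

To find a cover, ELM repeatedly measures an uncovered arm. If the result is far from that of every representative, the arm becomes a representative. Otherwise it is paired with a representative of similar ASR. Algorithm 2 in Appendix A gives the details.

This search needs only constant confidence, so its cost does not depend on $T$. High confidence is needed only for the single number $\sigma(\mathcal P)$ and for the means of the representatives. The sample sizes are

$$s_1=\Big\lceil\frac{2\log(8L)}{\eta^2}\Big\rceil,\qquad s_2=\Big\lceil\frac{2(q+2\log T)}{q\eta^2}\Big\rceil,\qquad s_3=\Big\lceil\frac{128\log(2(G+1)T^2)}{\varepsilon^2}\Big\rceil .$$

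**Algorithm 1: ELM for CPS.** Start with $\mathcal E=[N]$. Use fresh pulls in every step, and stop after $T$ pulls. For $\ell=0,1,\dots$, set $\varepsilon=\varepsilon_\ell=2^{-\ell}$ and proceed as follows.

1. If $q=0$, pull any active arm for all remaining rounds. Otherwise compute the coordinates (2).
2. *Search.* Run Algorithm 2 until it returns a cover $(\mathcal R,\mathcal P)$.
3. *Audit.* Separately for each pair in $\mathcal P$, pull both arms $s_2$ times and take the difference of their empirical means. Let $\hat\sigma$ be the Euclidean norm of the vector of differences. If $\hat\sigma>4\eta\sqrt q$, return to step 2.
4. *Estimate.* Pull each representative $s_3$ times. For $k\in\mathcal E$, let $\hat\mu_k$ be the empirical mean of $r(k)$.
5. *Eliminate.* Keep the arms with $\hat\mu_k\ge\max_{l\in\mathcal E}\hat\mu_l-\varepsilon/4$.

**Remark 1.** ELM estimates neither $\theta$ nor the link. Each search step scans the active arms, so its computation is polynomial in $N$, $p$ and $\kappa$. Independence of $N$ refers to pulls and regret.

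## 6 Regret Analysis

Call a phase *valid* if $1\in\mathcal E$ and $\Delta_k\le\varepsilon$ for all $k\in\mathcal E$. Put

$$W=(D+\kappa\sqrt D)\log^2(2\kappa D).$$

We state two lemmas about phases with $q\ge1$, followed by the main results. Full proofs are in Appendix B.

**Lemma 1 (Accuracy of a cover).** *In a valid phase with $\xi\le\eta$, every cover with $\sigma(\mathcal P)\le5\eta\sqrt q$ satisfies $|\mu_k-\mu_{r(k)}|\le\varepsilon/16$ for all $k\in\mathcal E$.*

**Lemma 2 (Expected cost of a phase).** *Conditionally on the past, a valid phase has expected length $\mathcal O(\kappa^2q\,\varepsilon^{-2}(\log T+W))$. It pulls at most $2L$ distinct arms in expectation.*

**Theorem 1 (Upper bound on the expected regret of ELM).** *Fix any features, any $\kappa\ge1$, and any instance with model error at most $\xi$.*

*(a) If $\xi\le\Delta/(241\kappa\sqrt D)$, and in particular if $\xi=0$, then*

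$$\mathbb E[R(T)]\le2+\mathcal O\Bigg(\kappa^2\sum_{k\in\mathcal D\setminus\{1\}}\frac{\log T+W}{\max\{\Delta_k,\Delta\}}\Bigg).$$

*(b) Under the same condition, the expected number of suboptimal arms pulled at least once is*

$$\mathcal O\Big(\big(D\log(2\kappa D)+\kappa\sqrt D\big)\log(2/\Delta)\Big).$$

*(c) With no condition on $\xi$ or the gaps,*

$$\mathbb E[R(T)]=\mathcal O\Big(\kappa\sqrt{DT(\log T+W)}+\kappa\sqrt D\,\xi T\Big).$$

*Proof sketch.* An accurate audit accepts only covers to which Lemma 1 applies. All active means are then known to within $\varepsilon/8$, so the next phase is valid. In a valid phase, $q$ is at most the number of competitive arms other than arm 1 with gap at most $\varepsilon$. Summing Lemma 2 over phases gives one geometric series for each such arm. ∎

Call an algorithm *consistent* if its expected regret is $o(T^\alpha)$ for every $\alpha>0$ on every Bernoulli instance with zero model error. It may know $T$.

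**Theorem 2 (Lower bounds).**

*(a) Take order-$d$ features with $2\le d\le C\le M/2$. Let $\kappa\ge1$ and $0<\Delta\le1/(4C)$. There is a Bernoulli instance with zero model error and smallest gap $\Delta$ on which every consistent algorithm satisfies*

$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ \ge\ c_C\,\frac{\min\{N,\ \kappa^2\binom Md\}}{\Delta}.$$

*Here $c_C>0$ depends only on $C$. The bound holds even if the link is known.*

*(b) For any features with $D\ge2$, there is an instance with zero model error on which every consistent algorithm pulls at least $D$ distinct arms with probability tending to one.*

**Remark 2 (Comparison).** Theorem 1(a) has the form $D\,\mathcal O(\log T)$, with no term for the other $N-D$ arms. For the linear top model, $D\le M$ while $N$ can be exponential in $M$, and by (b) most patterns are then never pulled. The set $\mathcal D$ indexes the terms of the bound and need not be the set of arms that ELM pulls. For $\xi=0$ and $\kappa\le\sqrt D$, part (c) is $\tilde{\mathcal O}(\kappa D\sqrt T)$, the order that Filippi et al. (2010) obtain with a known link.

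**Remark 3 (Optimality).** Run ELM with order-$d$ features if $\kappa^2\binom Md\le N$. Otherwise run it with one feature per arm and $\kappa=1$. This matches Theorem 2(a) up to a factor depending only on $C$. Letting $\kappa$ grow shows that monotonicity of the link alone cannot remove $N$. We do not claim optimality of $W$, or of the factor $\kappa^2$ when $d=1$.

## 7 Related work

**MAB algorithms.** Without side information, every suboptimal arm costs order $\log T$ when $\mu_1<1$ (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). Garivier et al. (2022) attain the optimal constant together with minimax regret. Proposition 1(b) is an instance of the classical change of measure.

Bounds that separate competitive from non-competitive arms come from Gupta et al. (2018, 2021), who assume known relations between arms and keep a term for every arm. Graves and Lai (1997) and Combes et al. (2017) give asymptotic results for general structures. Jun and Zhang (2020) replace $N$ by an effective number of arms for finite hypothesis classes.

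**Linear scores and unknown links.** Filippi et al. (2010) assume a known link. Lattimore et al. (2020) allow additive error in a linear model, but treating a nonlinear link as such an error gives a term linear in $T$. Kang et al. (2025), Ma and Cai (2026) and Dey et al. (2026) study unknown links with randomly drawn contexts, which CPS does not provide. Lattimore (2021) treats convex ridge functions on convex domains. For subset selection, Agarwal et al. (2020) obtain regret $\tilde{\mathcal O}(C\sqrt{CMT})$ for nonlinear rewards that respect an ordering of the individual items. Client interactions can destroy such an ordering.

**Techniques.** The outer loop of ELM is phased elimination, as in Lattimore et al. (2020). The coordinates (2) form a barycentric spanner (Awerbuch and Kleinberg, 2008). The determinant exchange follows local search for volumetric spanners (Bhaskara et al., 2023). Separating search from verification follows Karnin (2016). Inferring unqueried points from comparisons appears, without noise, in Kane et al. (2017). Our contribution is the cover built from pairs of nearly equal mean, together with its audit.

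## 8 Conclusion

The bound of Yao et al. fails for E-TS, and its per-arm form is unattainable without side information. Under an approximate linear score with an unknown link, ELM removes the number of corruption patterns from the regret bound, and its leading term is optimal in the sense of Remark 3. It requires the features, the horizon and a bound $\kappa$. The results are theoretical, and the numerical constants have not been optimized.

## References

- M. Agarwal, V. Aggarwal, C. Quinn, A. Umrawal. DART: aDaptive Accept RejecT for non-linear top-K subset identification. arXiv:2011.07687, 2020.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.
- A. Burnetas, M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
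- R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.
- D. Dey, S. Bhore, A. Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.
- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: the generalized linear case. NeurIPS, 2010.
- A. Garivier, H. Hadiji, P. Ménard, G. Stoltz. KL-UCB-Switch. *JMLR*, 2022.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- S. Gupta, S. Chaudhari, S. Mukherjee, G. Joshi, O. Yağan. A unified approach to translate classical bandit algorithms to the structured bandit setting. arXiv:1810.08164, 2018.
- S. Gupta, S. Chaudhari, G. Joshi, O. Yağan. Multi-armed bandits with correlated arms. *IEEE Trans. Inf. Theory*, 2021.
- K.-S. Jun, C. Zhang. Crush optimism with pessimism: structured bandits beyond asymptotic optimality. NeurIPS, 2020.
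- D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.
- Y. Kang et al. Single index bandits: generalized linear contextual bandits with unknown reward functions. arXiv preprint, 2025.
- Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv preprint, 2021.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- W. Ma, T. T. Cai. Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669, 2026.
- D. Yao, S. Li, Y. Xue, J. Liu. Constructing adversarial examples for vertical federated learning: optimal client corruption through multi-armed bandit. ICLR, 2024. arXiv:2408.04310.

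# Appendix

## A Cover search algorithm

**Algorithm 2: Search for a cover.** Start with $\mathcal R$ and $\mathcal P$ empty. While some active arm $k$ is uncovered, perform the following step.

1. Pull $k$ exactly $s_1$ times, and let $y$ be the empirical mean.
2. If $|y-y_r|>\eta$ for every $r\in\mathcal R$, add $k$ to $\mathcal R$ and set $y_k=y$. Abort if now $|\mathcal R|=G+2$.
3. Otherwise choose $r\in\mathcal R$ with $|y-y_r|\le\eta$, and append $(k,r)$ to $\mathcal P$. If now $|\mathcal P|=2q+1$, delete one pair $(i,j)$ minimizing $\|x_i-x_j\|_{V(\mathcal P)^{-1}}$.

When all active arms are covered, return $(\mathcal R,\mathcal P)$.

## B Proofs

We use two standard facts.

**Fact 1 (Hoeffding).** If $\bar X$ is the average of $s$ independent $[0,1]$-valued variables of mean $\mu$, then

$$\mathbb Ee^{\lambda(\bar X-\mu)}\le e^{\lambda^2/(8s)}\quad(\lambda\in\mathbb R),\qquad \Pr(|\bar X-\mu|>a)\le2e^{-2sa^2}\quad(a>0).$$

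**Fact 2 (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2).** Let $P,P'$ be the laws of the $T$-round history of one algorithm on Bernoulli instances $\mu,\mu'$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. For every event $H$,

$$\mathrm{KL}(P,P')=\sum_k\mathbb E_P[n_k(T)]\,\mathrm{kl}(\mu_k,\mu'_k),\qquad P(H)+P'(H^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.$$

For the upper bounds, we let ELM continue past round $T$ with unchanged parameters, so that no step is truncated.

**Definition 3 (Accurate steps).** An audit is *accurate* if $|\hat\sigma-\sigma(\mathcal P)|\le\eta\sqrt q$. An estimation step is *accurate* if every representative's empirical mean is within $\varepsilon/16$ of its true mean.

**Lemma 3.** *Algorithm 2 always stops within $L$ steps. In a valid phase, with probability at least $3/4$, it returns a cover with $\sigma(\mathcal P)\le3\eta\sqrt q$.*

*Proof.* Consider a step that appends $(k,r)$. Let $V$ be the matrix before the step, and put $z=x_k-x_r$ and $V'=V+zz^\top$. Since $k$ was uncovered, $\|z\|_{V^{-1}}>2$. Therefore

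$$\det V'=(1+\|z\|_{V^{-1}}^2)\det V>5\det V.$$

Suppose a deletion follows. The $2q+1$ difference vectors $z_e$ satisfy

$$\sum_e\|z_e\|_{(V')^{-1}}^2=\operatorname{tr}\big((V')^{-1}(V'-G^{-2}I)\big)\le q .$$

The deleted vector thus has $\|z_e\|_{(V')^{-1}}^2<1/2$. Deleting it multiplies the determinant by $1-\|z_e\|_{(V')^{-1}}^2>1/2$. So every step that appends a pair at least doubles $\det V$, and the other steps leave $V$ unchanged.

Initially $\det V=G^{-2q}$. After any step, $|\mathcal P|\le2q$ and $\|z_e\|_2^2\le16q$, so

$$\det V\le(\operatorname{tr}V/q)^q\le(G^{-2}+32q)^q.$$

Hence at most $q\log_2(1+32qG^2)$ steps append a pair. At most $G+2$ steps add a representative. This gives the bound $L$.

By Fact 1, conditionally on the past, a step has $|y-\mu_k|>\eta/2$ with probability at most $2e^{-s_1\eta^2/2}\le1/(4L)$. With probability at least $3/4$, no step has such an error.

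On that event, in a valid phase, the values $y_r$ lie in an interval of length $\varepsilon+\eta=(G+1)\eta$. They are pairwise more than $\eta$ apart. So $|\mathcal R|\le G+1$, and the search does not abort. Every appended pair has $|\mu_k-\mu_r|\le2\eta$, which gives $\sigma(\mathcal P)\le2\eta\sqrt{2q}\le3\eta\sqrt q$. ∎

**Lemma 4.** *Conditionally on the past, each audit and each estimation step is accurate with probability at least $1-T^{-2}$.*

*Proof.* For $e\in\mathcal P$, let $Z_e$ be the error of the empirical difference. These errors are independent, because each pair uses its own pulls. By Fact 1, $\mathbb Ee^{\lambda Z_e}\le e^{\lambda^2/(4s_2)}$. For an independent standard Gaussian $g$,

$$\mathbb Ee^{s_2Z_e^2/2}=\mathbb Ee^{\sqrt{s_2}\,gZ_e}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$

There are at most $2q$ pairs, so Markov's inequality gives

$$\Pr(\|Z\|_2>\eta\sqrt q)\le2^qe^{-s_2q\eta^2/2}\le2^qe^{-q}T^{-2}\le T^{-2}.$$

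The claim for audits follows from $|\hat\sigma-\sigma(\mathcal P)|\le\|Z\|_2$. For an estimation step, Fact 1 and a union bound give failure probability at most $2(G+1)e^{-s_3\varepsilon^2/128}\le T^{-2}$. ∎

**Proof of Lemma 1.** Define $\vartheta\in\mathbb R^q$ by $\vartheta_i=\langle\theta,\phi_{k_i}-\phi_{k_0}\rangle$. By (2), active arms satisfy

$$\langle\theta,\phi_k-\phi_l\rangle=\langle\vartheta,x_k-x_l\rangle.$$

Validity and the left inequality in (1) give $|\vartheta_i|\le\varepsilon+\xi\le2\varepsilon$. The same inequality and the triangle inequality give

$$\Big(\sum_{(k,l)\in\mathcal P}\langle\vartheta,x_k-x_l\rangle^2\Big)^{1/2}\le\sigma(\mathcal P)+\xi\sqrt{2q}\le(5+\sqrt2)\eta\sqrt q .$$

With $V=V(\mathcal P)$, it follows that

$$\|\vartheta\|_V^2\le4q\eta^2+(5+\sqrt2)^2q\eta^2\le49q\eta^2.$$

By the right inequality in (1) and Cauchy–Schwarz,

$$|\mu_k-\mu_{r(k)}|\le\kappa\|\vartheta\|_V\,\|x_k-x_{r(k)}\|_{V^{-1}}+\xi\le15\kappa\sqrt q\,\eta\le\varepsilon/16. \qquad ∎$$

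**Proof of Lemma 2.** Call one run of Algorithm 2, together with its audit if there is one, an *attempt*. A cover with $\sigma(\mathcal P)\le3\eta\sqrt q$ passes an accurate audit. By Lemmas 3 and 4, each attempt is accepted with conditional probability at least $\frac34(1-T^{-2})>\frac12$. The expected number of attempts is therefore at most 2.

A search pulls at most $L$ distinct arms. Audits and estimation use only arms already pulled in that search. This proves the bound $2L$.

The expected length of the phase is at most

$$2(Ls_1+4qs_2)+(G+1)s_3=\mathcal O\big(\eta^{-2}(L\log(8L)+\log T)\big).$$

Here $\eta^{-2}=\mathcal O(\kappa^2q\varepsilon^{-2})$. Since $q<D$,

$$L=\mathcal O\big(D\log(2\kappa D)+\kappa\sqrt D\big),\qquad L\log(8L)=\mathcal O(W). \tag{3}$$

The claim follows. ∎

**Proof of Theorem 1.** Let $H$ be the event that the first $T$ audits and the first $T$ estimation steps, as far as they occur, are accurate. By Lemma 4, $\Pr(H^c)\le2/T$. Each audit and each estimation step is preceded by its own search, which makes at least one pull. So $H$ covers all such steps completed by round $T$.

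Fix $\tau>0$ with $\tau\ge241\kappa\sqrt D\,\xi$. Since $G\le241\kappa\sqrt D$, every phase with $\varepsilon_\ell\ge\tau$ and $q\ge1$ has $\xi\le\eta$.

*Validity.* Work on $H$. Phase 0 is valid. Consider a valid phase with $\varepsilon\ge\tau$ that is completed by round $T$. Its accepted cover has $\sigma(\mathcal P)\le5\eta\sqrt q$. Lemma 1 and accurate estimation give $|\hat\mu_k-\mu_k|\le\varepsilon/8$ for all active $k$.

Hence $\hat\mu_1\ge\hat\mu_l-\varepsilon/4$ for all active $l$, so arm 1 survives. Every survivor satisfies

$$\mu_k\ge\hat\mu_k-\varepsilon/8\ge\hat\mu_1-3\varepsilon/8\ge\mu_1-\varepsilon/2 .$$

The next phase is therefore valid. By induction, among the phases begun by round $T$, all those up to and including the first with $\varepsilon_\ell<\tau$ are valid.

*Decomposition.* The active sets are nested, so on $H$ every pull up to round $T$ in a phase with $\varepsilon_\ell<\tau$ has gap less than $\tau$. In a valid phase with $q=0$, all active arms share the features of arm 1. By (1), their gaps are at most $\xi<\tau$. Every other pull occurs in a valid phase with $q\ge1$ and $\varepsilon_\ell\ge\tau$, and costs at most $\varepsilon_\ell$.

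The set $\{k:\Delta_k\le\varepsilon_\ell\}$ is an initial segment of the arms. By Definition 1, its features have affine dimension

$$q_\ell=\big|\{k\in\mathcal D\setminus\{1\}:\Delta_k\le\varepsilon_\ell\}\big|.$$

If phase $\ell$ is valid, then $q\le q_\ell$. Summing a geometric series for each arm gives

$$\sum_{\ell:\,\varepsilon_\ell\ge\tau}\frac{q_\ell}{\varepsilon_\ell}\le\sum_{k\in\mathcal D\setminus\{1\}}\frac2{\max\{\Delta_k,\tau\}}.$$

Validity is determined when a phase starts, so Lemma 2 bounds the expected cost of these phases without conditioning on $H$. The event $H^c$ contributes at most 2. Therefore

$$\mathbb E[R(T)]\le2+T\max_{k:\,\Delta_k<\tau}\Delta_k+\mathcal O\Bigg(\kappa^2\sum_{k\in\mathcal D\setminus\{1\}}\frac{\log T+W}{\max\{\Delta_k,\tau\}}\Bigg). \tag{4}$$

*Part (a).* Take $\tau=\Delta$. The second term of (4) vanishes.

*Part (b).* Again take $\tau=\Delta$. On $H$, suboptimal arms are pulled only in valid phases with $q\ge1$ and $\varepsilon_\ell\ge\Delta$. There are at most $1+\log_2(1/\Delta)$ such phases. Apply Lemma 2 and (3) to each. The event $H^c$ adds at most $T\cdot2/T=2$.

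*Part (c).* In (4), take

$$\tau=\max\Big\{241\kappa\sqrt D\,\xi,\ \kappa\sqrt{D(\log T+W)/T}\Big\}. \qquad ∎$$

**Proof of Theorem 2(a).** For patterns $A,A'$, put

$$g_{A'}(A)=\binom{|A\cap A'|}{d}\Big/\binom Cd=\langle\phi_{A'},\phi_A\rangle\Big/\binom Cd .$$

Fix a pattern $A^*$, and let $A'$ range over the patterns disjoint from it. For $A\notin\{A^*,A'\}$,

$$g_{A^*}(A)+g_{A'}(A)\le\binom{C-1}d\Big/\binom Cd=1-\frac dC\le1-\frac2C. \tag{5}$$

To see this, let $x=|A\cap A^*|$ and $y=|A\cap A'|$. Then $x,y\le C-1$ and $x+y\le C$. The claim is immediate if $x=0$ or $y=0$. Otherwise $\binom xd+\binom yd\le\binom{x+y-1}d$, because two sets sharing exactly one point have no common subset of size $d\ge2$.

*The instances.* Let $a=C\Delta/(\kappa+d-1)$. Let $F$ be continuous with $F(0)=1/4$, with slope 1 up to $(1-1/C)a$ and slope $\kappa$ afterwards. Define

$$\mu_A=F\big(a\,g_{A^*}(A)\big),\qquad \mu^{A'}_A=F\big(a\,g_{A^*}(A)+(1+1/C)\,a\,g_{A'}(A)\big).$$

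All these instances have zero model error and share the same link. Under $\mu$, the unique best pattern is $A^*$, and the smallest gap is

$$F(a)-F\big((1-d/C)a\big)=a(\kappa+d-1)/C=\Delta .$$

Under $\mu^{A'}$, the pattern $A'$ is strictly better than $A^*$. All means lie between $1/4$ and $1/4+a+2\kappa a/C\le1/4+2C\Delta\le3/4$.

*Information per pull.* The instances $\mu$ and $\mu^{A'}$ agree at $A^*$ and differ by at most $2C\Delta$ at $A'$. At any other $A$, (5) shows that both scores are at most

$$(1+1/C)(1-2/C)a\le(1-1/C)a.$$

The slope there is 1, so the means differ by at most $2C\Delta\,g_{A'}(A)/\kappa$. On $[1/4,3/4]$ we have $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))\le6(x-y)^2$. Using also $g_{A'}^2\le g_{A'}$,

$$\mathrm{kl}(\mu_A,\mu^{A'}_A)\le24C^2\Delta^2\big(\mathbb 1\{A=A'\}+\kappa^{-2}g_{A'}(A)\big).$$

Now draw $A'$ uniformly. A fixed $d$-set lies in $A'$ with probability at most $\binom Cd/\binom{M-C}d$. Since $M\ge2C$, we have $\binom{M-C}j\ge(C+1)^{-C}\binom Mj$ for $j\le C$. Hence, for every $A$,

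$$\mathbb E_{A'}\,\mathrm{kl}(\mu_A,\mu^{A'}_A)\le24C^2\Delta^2\Bigg(\frac1{\binom{M-C}C}+\frac{\binom Cd}{\kappa^2\binom{M-C}d}\Bigg)\le\frac{\Delta^2}{c_C\min\{N,\kappa^2\binom Md\}} \tag{6}$$

for some $c_C>0$ depending only on $C$.

*Change of measure.* Apply Fact 2 to the event $\{n_{A^*}(T)\le T/2\}$. By consistency and Markov's inequality, its probability under $\mu$ is at most $T^{-1+o(1)}$. So is the probability of its complement under $\mu^{A'}$. Thus, for each of the finitely many $A'$,

$$\sum_{A\ne A^*}\mathbb E_\mu[n_A(T)]\,\mathrm{kl}(\mu_A,\mu_A^{A'})\ge(1-o(1))\log T .$$

Average over $A'$, apply (6), and use $R(T)\ge\Delta\sum_{A\ne A^*}n_A(T)$. ∎

**Proof of Theorem 2(b).** Choose scores $v_k=\langle\theta,\phi_k\rangle$ that are not all equal. For each nonempty $S\subset[N]$ with $|S|<D$, some $\phi_k$ lies outside the affine hull of the features of $S$. So there is an affine function $f_S$ that vanishes on these features and satisfies $v_k+f_S(\phi_k)>\max_lv_l$.

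For small enough $a>0$, the means

$$\mu_l=\tfrac12+av_l,\qquad \mu^S_l=\mu_l+af_S(\phi_l)$$

lie in $[0,1]$ for all such $S$. They define Bernoulli instances with zero model error. The event that only arms of $S$ are pulled has the same probability under $\mu$ and $\mu^S$. Under $\mu^S$ it forces regret $\Omega(T)$, so by consistency its probability tends to zero. A union bound over $S$ completes the proof. ∎

**Proof of Proposition 1.** (a) During its warm-up, E-TS pulls the arm with the largest of $N$ independent nondegenerate Gaussian samples. Every sequence of warm-up choices therefore has positive probability. Afterwards it takes the arm $k^{emp}$ of highest empirical mean among those with $n_k\ge(t-1)/N$. It pulls only arms with $\hat\varphi_k\ge\hat\mu_{k^{emp}}$, where $\hat\varphi_k$ averages the running maximum of arm $k$ over its pulls.

Fix a suboptimal arm $j$. Consider the event that, during the warm-up, every other arm is pulled exactly twice and returns 0, while $j$ takes the remaining $t_0-2(N-1)\ge2$ pulls and returns 1. This event has positive probability independent of $T$, and it satisfies the two-pull condition.

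On this event, $j$ is a most-pulled arm and $\hat\varphi_j\ge\hat\mu_j>0$. All other arms have $\hat\varphi_k=\hat\mu_k=0$. So $k^{emp}=j$, and $j$ is the only eligible arm. Another pull of $j$ preserves all these properties. E-TS therefore pulls $j$ forever.

The earlier proof fails in its Lemma 3. That lemma applies a tail bound requiring $\delta\le\gamma\le1$ with a value $\delta\ge2e^{-1/4}>1$.

(b) Take two arms, the first with mean $1/2$. Let the second have mean 0 in instance $\nu$ and mean $3/4$ in instance $\nu'$. Under $\nu$, the second arm is non-competitive in the sense of Yao et al. for every $T$.

Suppose $\mathbb E_\nu[n_2(T)]\le a$ for all $T$, with $a\ge1$. Then $\Pr_\nu(n_2(T)\le2a)\ge1/2$. Under $\nu'$, a pull of the second arm returns 0 with probability $4^{-B}$. Hence

$$\Pr_{\nu'}(n_2(T)\le2a)\ge\tfrac12\,4^{-2aB}.$$

Under $\nu'$, the suboptimal first arm is therefore pulled $\Omega(T)$ times in expectation. This violates both per-arm bounds, whichever applies to it. ∎
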